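# The Price of Faster Convergence: Generalization of Batch-Free Estimators in Stochastic (Compositional) Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient estimators such as STORM converge faster than SGD on non-convex problems, and recent stability analyses suggest that faster convergence brings better generalization. We show that the opposite holds on smooth convex problems once data are reused, and we determine the exchange rate. Our framework contains the batch-free estimators that average past gradients and transport them by gradient differences, including STORM with any momentum schedule. Suppose such an estimator is tuned to be $\lambda$ times faster than the $T^{-1/4}$ rate of SGD and makes logarithmically many passes over $n$ samples. We construct a smooth, convex, Lipschitz problem on which its excess risk is $\tilde\Omega(\lambda^6/\sqrt n)$, and we prove that STORM attains $\tilde O(\lambda^6/\sqrt n)$. At the optimal rate $T^{-1/3}$, the excess risk is therefore at least $1/\mathrm{polylog}(n)$, while SGD with the same step size achieves $\tilde O(n^{-1/3})$. With a smaller step size, STORM reaches the optimal risk $O(n^{-1/2})$ in $n$ iterations. The separation carries over to the estimator of the inner gradient in compositional optimization.

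## 1 Introduction

Stochastic compositional optimization (SCO) is the problem

$$\min_x\ \mathbb E_\nu\big[f_\nu(\mathbb E_\omega[g_\omega(x)])\big].\tag{1}$$

Taking $g_\omega(x)=x$ gives stochastic optimization (SO):

$$\min_x\ \{F(x)=\mathbb E_\nu[f_\nu(x)]\}.\tag{2}$$

Fast methods for both problems replace the stochastic gradient by an estimator. STORM [Cutkosky and Orabona, 2019] and its compositional version COVER [Qi *et al.*, 2021] need no minibatches and no full gradients. They improve the non-convex convergence rate from $T^{-1/4}$ to $T^{-1/3}$.

Pan *et al.* [2025] asked what these estimators do to generalization. By comparing upper bounds they reached two conclusions: faster algorithms generalize better, and the estimator of the inner gradient makes no difference on convex SCO problems. Their bounds are informative only before one pass over the data is complete. Moreover, upper bounds cannot show that one algorithm is worse than another. This leaves a basic question open: **What does faster convergence cost in generalization?**

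We answer it up to logarithmic factors. Table 1 summarizes the results.

- **A lower bound for a whole class.** Every estimator in our framework with non-convex rate $\epsilon\in[T^{-1/3},T^{-1/4}]$ has excess risk $\tilde\Omega(T^{-2}\epsilon^{-6})$ on some smooth convex problem. The algorithm starts at a population minimizer, and sampling noise alone drives it away.
- **A matching upper bound.** For $T=\tilde O(n)$, the excess risk bound of STORM exceeds that of SGD by $\tilde O(\eta^3T)$, however small the momentum parameter becomes.
- **A separation for SCO.** On one convex problem, with identical parameters, adding the estimator of the inner gradient changes the excess risk from polynomially small to at least inverse polylogarithmic.

| Method | Step size | Iterations | Excess risk | Reference |
|---|---|---|---|---|
| SGD | $T^{-1/2}$ | $n$ | $O(n^{-1/2})$ | [Hardt *et al.*, 2016] |
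| STORM | $T^{-2/3}$ | $n^{3/4}$ | $O(n^{-1/4})$ | [Pan *et al.*, 2025] |
| STORM | $T^{-4/5}$ | $n^{5/2}$ | $O(n^{-1/2})$ | [Pan *et al.*, 2024] |
| STORM | $T^{-1/2}$ | $n$ | $O(n^{-1/2})$ | Theorem 2 |
| SGD | $T^{-1/3}$ | $n\log n$ | $\tilde O(n^{-1/3})$ | [Hardt *et al.*, 2016] |
| STORM | $T^{-1/3}$ | $n\log n$ | $\tilde\Omega(1)$ | Theorem 1 |
| Best $\epsilon$-fast method | any | $n\log n$ | $\tilde\Theta(T^{-2}\epsilon^{-6})$ | Theorem 3 |

Table 1: Worst-case excess risk in the convex setting. Pan *et al.* assume that the empirical risk is convex. The other rows assume that each loss is convex.

## 2 Related Work

**SO and SCO Algorithms.** Recursive gradient differences originate in SARAH [Nguyen *et al.*, 2017] and SPIDER [Fang *et al.*, 2018]. STORM removes their large batches, and its rate is optimal under mean-squared smoothness [Arjevani *et al.*, 2023]. Jiang *et al.* [2026] obtain this rate with a constant step size and decaying momentum. They also prove convex rates for fresh samples when the momentum parameter is close to one. For SCO, SCGD [Wang *et al.*, 2017] and SCSC [Chen *et al.*, 2021] track only the inner value, whereas COVER also estimates gradients.

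**Generalization Analysis.** Stability upper bounds are available for SGD [Hardt *et al.*, 2016; Lei and Ying, 2020], SCGD and SCSC [Yang *et al.*, 2023], STORM and COVER [Pan *et al.*, 2024; 2025], and SVRG and SAGA [Lei *et al.*, 2026]. Chen *et al.* [2018] bound the sum of stability and optimization error below by the minimax risk. That trade-off does not force the excess risk above $n^{-1/2}$. Attia and Koren [2021] show that Nesterov's method is exponentially unstable, and Amir *et al.* [2021] show that gradient descent overfits non-smooth convex losses.

Our lower bound borrows three ideas. One is to reserve a bad direction for every dataset [Feldman, 2016]. Another is to let the iterate record the data [Schliserman *et al.*, 2024]. The third is smooth convex interpolation [Taylor *et al.*, 2017].

## 3 The Target of Analysis and the Framework

### 3.1 The Target of Analysis

A *convex problem* is a distribution over convex, 1-smooth, 1-Lipschitz losses $f_\nu:\mathbb R^d\to\mathbb R$ whose population risk has a minimizer $x^*$ with $\|x^*\|\le1$. The dimension is arbitrary.

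The dataset $S=(\nu_1,\dots,\nu_n)$ is i.i.d., and $F_S=\frac1n\sum_if_{\nu_i}$. At step $t$ the algorithm draws an independent uniform index $i_t$, sets $z_t=\nu_{i_t}$, and updates

$$x_{t+1}=x_t-\eta v_t,\qquad x_{-1}=x_0=0,\qquad 0<\eta\le1.$$

Our target is the excess risk of a uniformly chosen iterate,

$$\mathcal R_T=\frac1T\sum_{t<T}\mathbb E[F(x_t)]-F(x^*).$$

SGD is $2\eta T/n$-uniformly stable on convex problems [Hardt *et al.*, 2016]. Together with the standard optimization bound, this gives

$$\mathcal R_T^{\rm SGD}\le\frac1{2\eta T}+\frac\eta2+\frac{2\eta T}n.\tag{3}$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, and tildes hide powers of $\log n$.

### 3.2 The Framework

Consider estimators that are linear in the sampled gradients and evaluate each sample at the current and previous iterates. Requiring the exact gradient whenever all losses coincide leads to the telescoping form

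$$v_t=\sum_{k=0}^t\big[K_{t,k}\nabla f_{z_k}(x_k)-K_{t,k-1}\nabla f_{z_k}(x_{k-1})\big],\qquad K_{t,t}=1,\quad K_{t,-1}=0.\tag{4}$$

The *weight* of draw $k$ is $w_{t,k}=K_{t,k}-K_{t,k-1}$, with $w_{t,k}=0$ for $k>t$. The weights sum to one.

**Definition 1.** An *averaging estimator* has the form (4) with deterministic coefficients such that $w_{t,k}\ge0$ and $K_{t,k}$ is non-increasing in $t$.

The second condition says that the total weight of old draws never grows back. STORM, with any schedule $\beta_t\in[0,1]$ and $\beta_0=1$, is

$$v_t=\nabla f_{z_t}(x_t)+(1-\beta_t)\big(v_{t-1}-\nabla f_{z_t}(x_{t-1})\big).\tag{5}$$

It is the averaging estimator with $K_{t,k}=\prod_{j=k+1}^t(1-\beta_j)$. SGD, sliding windows, and convex combinations of averaging estimators are also included.

### 3.3 Definition of Speed

Under additive gradient noise of unit variance, the mean squared error of $v_t$ is $\sigma_t^2=\sum_kw_{t,k}^2$.

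**Definition 2.** An averaging estimator with its step size is *$\epsilon$-fast* at horizon $T$ if both of the following hold.

1. With fresh samples, $\frac1T\sum_{t<T}\mathbb E\|\nabla F(x_t)\|^2\le\epsilon^2$ for every distribution of 1-smooth, 1-Lipschitz, possibly non-convex losses with $F(0)-\inf F\le1$.
2. $\sigma_t^2\le\epsilon^2$ for $T/4\le t<T$.

Thus both the gradient and the estimator's noise are at most $\epsilon$.

## 4 Theoretical Analysis of SO

We first state the lower bound. The proofs for this section are in the Appendix.

**Theorem 1 (Lower Bound for the Framework).** *There is an absolute constant $c>0$ such that the following holds for all large $n$. Let $8n\log n\le T\le n\log^2n$ and $T^{-1/3}\le\epsilon\le T^{-1/4}$. For every $\epsilon$-fast method there is a convex problem with $x^*=x_0$ on which, with probability at least $1/3$,*

$$F(x_t)-F(x^*)\ \ge\ \frac{c}{T^2\epsilon^6\log^{16}n}\qquad\text{for all }3T/4\le t\le T.$$

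*The conclusion also holds if the first condition of Definition 2 is replaced by $\eta T\ge1/(8\epsilon^2)$.*

**Remark 1.** The following heuristic explains the exponent. An estimator with memory $\ell$ keeps applying a sampled gradient difference for about $\ell$ steps. A difference of size $\gamma$ therefore displaces the iterate by $\eta\ell\gamma$.

Sampling noise keeps the iterate moving, and convexity allows this motion to generate differences with $\gamma^2\asymp\eta/\ell^2$ at every step. If these are orthogonal, the total squared displacement is $\eta^3T$. The memory cancels, which is why no choice of weights helps. The construction steers this displacement into directions that only unseen samples penalize.

We next show that $\eta^3T$ is the entire price.

**Theorem 2 (Upper Bound for STORM).** *Suppose that $\ell_t=1/\beta_t$ satisfies $\ell_0=1$ and $0\le\ell_{t+1}-\ell_t\le1/3$. If $\eta$ is at most a small absolute constant and $\eta T\le n$, then on every convex problem*

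$$\mathcal R_T\ \lesssim\ \frac1{\eta T}+\eta+\frac{\eta T}n+\eta^3T\Big(1+\frac Tn\Big).$$

*The optimization error $\frac1T\sum_{t<T}\mathbb E[F_S(x_t)-F_S(x^*)]$ is bounded by the first three terms alone.*

**Remark 2.** The hypothesis covers $\beta_t=(1+t/2)^{-2/3}$, and any constant momentum after a warm-up. With $T=n$ and $\eta\asymp n^{-1/2}$, the bound is the optimal $O(n^{-1/2})$. The last assertion shows that the additional risk of STORM in Theorem 1 is generalization error.

**Theorem 3 (Convergence–Generalization Trade-off).** *For large $n$, let $8n\log n\le T\le n\log^2n$ and $7T^{-1/3}\le\epsilon\le T^{-1/4}$. Write $\epsilon=T^{-1/4}/\lambda$. Then*

$$\inf_{\epsilon\text{-fast methods}}\ \sup_{\text{convex problems}}\ \mathcal R_T\ =\ \tilde\Theta\Big(\frac1{T^2\epsilon^6}\Big)\ =\ \tilde\Theta\Big(\frac{\lambda^6}{\sqrt n}\Big),$$

*and STORM attains this order.*

**Remark 3.** Every polynomial speed-up over $T^{-1/4}$ forfeits the optimal statistical rate. A larger step size alone does not explain the loss. At the step size $\eta\asymp\lambda^2/\sqrt T$ that this speed requires, (3) gives SGD a risk of only $\tilde O(\lambda^2/\sqrt n)$.

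## 5 Theoretical Analysis of SCO

In the framework of Pan *et al.* [2025], an algorithm maintains an estimate $u_t$ of the inner value and an estimate $v_t$ of the inner gradient. It moves along $v_t\nabla f_{\nu_{i_t}}(u_t)$. For SCGD and SCSC, $v_t$ is a sampled gradient. For COVER it follows (5). We take the domain to be $\mathbb R^d$ and write $m$ for the number of inner samples.

**Theorem 4 (Effect of the Inner Gradient Estimator).** *Fix $k_1,k_2>0$. For large $m$, let $T=\lceil8m\log m\rceil$, $\eta=k_1T^{-1/3}$, and $\beta_t=k_2T^{-2/3}$ for $t\ge1$. There is an instance of (1) with convex, 1-smooth, 1-Lipschitz inner and outer functions on which SCGD and SCSC have excess risk $\tilde O(m^{-1/3})$, while COVER has excess risk $\Omega(\log^{-16}m)$.*

*Proof.* For $t\ge T/4$ and large $T$,

$$\sigma_t^2\le\max_kw_{t,k}\le k_2T^{-2/3}.$$

Hence the last assertion of Theorem 1 applies with $\epsilon=C(k_1,k_2)T^{-1/3}$. Use its losses as the inner functions, and let every outer function be the identity on $\mathbb R$. The update no longer depends on $u_t$. COVER becomes STORM, and the other two methods become SGD, to which (3) applies. ∎

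**Remark 4.** These are the orders of $\eta$ and $\beta$ that give the rate $T^{-1/3}$. Theorem 4 does not contradict the bounds of Pan *et al.* [2025], which concern shorter runs. It shows that their two conclusions fail once data are reused.

## 6 Conclusion

Among averaging estimators, a speed-up of $\lambda$ over SGD costs a factor $\lambda^6$ in convex excess risk, up to logarithms, and STORM achieves this trade-off. The result concerns one fixed tuning with a constant step size. A user who knows that the problem is convex can avoid the cost by Theorem 2. The hard problems have very large dimension. Low dimension, signed weights and adaptive step sizes remain open.

## Appendix A: Proof of Theorem 1

Put $\Lambda=\log T$. Throughout, $n$ is large, and all $o(\cdot)$ estimates are uniform.

The first condition of Definition 2 implies $\eta T\ge1/(8\epsilon^2)$. To see this, take a single loss on $\mathbb R$ whose derivative equals $-2\epsilon$ up to $1/(4\epsilon)$, then rises with slope one to zero and stays there. Its initial gap is at most one, and (4) performs gradient descent. If $\eta T<1/(8\epsilon^2)$, every gradient has magnitude $2\epsilon$, a contradiction.

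From now on we use only this bound and the second condition. In particular, $\eta\ge T^{-1/2}/8$.

We will prescribe gradients along all typical runs and then show that fixed convex losses have these gradients.

### A.1 Selecting Windows

Let $\mu(t)=\min\{k:K_{t,k}\ge1/2\}$ and $\operatorname{age}(t)=t-\mu(t)+1$. By Definition 1, $\mu$ is non-decreasing. The draws $\mu(t),\dots,t$ carry weight more than $1/2$. By Cauchy–Schwarz, $\operatorname{age}(t)\ge1/(4\epsilon^2)$ for $t\ge T/4$.

**Lemma 1.** *There is $\ell\in[1/(8\epsilon^2),T]$ with the following property, where $h=\lfloor\ell/\Lambda^2\rfloor$. There are at least $T/(16\Lambda h)$ disjoint windows $[\tau,\tau+h)\subset(T/4,3T/4]$ such that every $k$ in a window satisfies*

$$\operatorname{age}(k)\le3\ell,\qquad K_{j,k}\ge\tfrac12\quad(k\le j\le k+h).$$

*Proof.* By pigeonhole, for some power of two $\ell$, at least $T/(8\Lambda)$ times in $[T/2,3T/4]$ have age in $[\ell,2\ell)$. These times meet at least $T/(8\Lambda h)$ intervals $[qh,(q+1)h)$. For each such interval choose one such time $t$, and put $\tau=(q-2)h$.

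Every $k\in[\tau,\tau+h)$ satisfies $\mu(t)\le k$ and $k+h\le t$. Hence $K_{j,k}\ge K_{t,k}\ge1/2$ for $k\le j\le k+h$.

The increments $\mu(t)-\mu(\tau)$ sum to at most $3T$. Discard the windows whose increment exceeds $\ell$. There are at most $3T/\ell\le T/(16\Lambda h)$ of them. In the remaining windows, $\operatorname{age}(k)\le\operatorname{age}(t)+\ell\le3\ell$. ∎

Let $L=3\ell$ if $\ell\le n/\Lambda$, and let $L=T$ otherwise. Then $L\ge\ell\ge\sqrt T/8$ and $h/L\gtrsim\Lambda^{-5}$. All ages in windows are at most $L$. Set

$$\theta=\frac1{200L},\quad a=\frac\theta\eta,\quad a'=\frac1{8\eta T},\quad\rho=1-\frac1{8T},\quad D=\frac{\eta}{64\sqrt{2L}},\quad\gamma^2=\frac1{\epsilon^2TL^2\Lambda^5}.$$

We have $a,a'\le1/8$, $\rho^T\ge7/8$ and $aD^2\asymp\eta/L^2$. Using $1/(\epsilon^2T)\le8\eta$, $\ell\ge1/(8\epsilon^2)$ and $\epsilon^4T\le1$, we obtain

$$\gamma^2\Lambda^2=o(aD^2),\qquad\frac{\gamma^2}{h^2}=o\Big(\frac\eta{T^2}\Big),\qquad\frac{\gamma^2}h=o\Big(\frac1{T^2}\Big),\qquad\gamma^2T=o(1).\tag{6}$$

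### A.2 Good Runs

Samples are uniform on $[n^2]\times\{\pm1\}$. For $\nu=(j,\pm1)$, let $b_\nu=\pm e_j$.

A *run* consists of a set $\Omega$ of $n$ samples with distinct first components, together with draws $z_0,\dots,z_{T-1}\in\Omega$. For a run, define

$$\pi_t=\sum_kw_{t,k}b_{z_k},\qquad p_0=0,\qquad p_{t+1}=(1-\theta)p_t+\theta\pi_t,\qquad s_t=\frac{p_t}{8a}.$$

The run is *good* if:

- **(G1)** every element of $\Omega$ is drawn at some time $t\le T/4$;
- **(G2)** at most $\Lambda^3$ indices $i$ have $z_i=z_{i+1}$;
- **(G3)** $\|s_t-s_i\|\ge D|t-i|$ whenever $i$ and $t$ lie in the same window.

**Lemma 2.** *With probability at least $1/3$, the dataset and the draws form a good run.*

*Proof.* The first components are distinct with probability at least $1/2$. Condition on such a dataset. Then (G1) fails with probability at most $ne^{-T/(4n)}\le1/n$. By Markov's inequality, (G2) fails with probability at most $1/\Lambda$.

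For (G3), write $p(I)=\sum_{\nu\in I}\langle b_\nu,p\rangle$ for $I\subset\Omega$. In this notation $\pi_t$ is a probability measure on $\Omega$, and $p_t$ is a nonnegative measure of mass at most one.

Fix a window and put $t_0=\max(0,\tau-L)$. Call $\nu$ *heavy* if $p_{t_0}(\{\nu\})>1/(40L)$. If $L=T$, nothing is heavy. Otherwise, given the draws before $t_0$, each later draw is independently heavy with probability at most $40L/n\le1/8$.

For $k$ in the window, consider the total weight $w_{k,j}$ of heavy draws with $j\ge t_0$. By Hoeffding's inequality it exceeds $1/4$ with probability at most $\exp(-1/(32\sigma_k^2))\le e^{-\sqrt T/32}$. By a union bound, with probability $1-o(1)$ this happens for no window and no $k$.

Let $I$ be the set of non-heavy samples drawn during $[t_0,\tau+h)$, so that $|I|\le2L$. For $k$ in the window we have $\mu(k)\ge t_0$. Therefore

$$\pi_k(I)\ge\tfrac14,\qquad p_k(I)\le\frac{2L}{40L}+2L\theta\le\tfrac18.$$

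Thus $p_k(I)$ increases by at least $\theta/8$ at every step of the window. Cauchy–Schwarz gives (G3). ∎

### A.3 Prescribing the Gradients

Only finitely many vectors $s_t$ occur over all runs. The Gaussian kernel is positive semidefinite, so there are unit vectors $W(s)$ in a Euclidean space with

$$\langle W(s),W(s')\rangle=\exp(-\Lambda^2\|s-s'\|^2/D^2).$$

They satisfy $\|W(s)-W(s')\|^2\le2\Lambda^2\|s-s'\|^2/D^2$. If $\|s-s'\|\ge D/2$, their inner product is at most $e^{-\Lambda^2/4}$, which is smaller than every power of $1/T$.

There are at least $\Lambda/16$ windows. Split them into 50 consecutive groups of nearly equal size. Group $j$ has amplitude $\gamma^{(j)}=\gamma T^{-(50-j)/8}$. For $t$ in a window $[\tau,\tau+h)$ of group $j$, put

$$\gamma_t=\gamma^{(j)}\Big[\min\Big\{1,\ \frac{8(t-\tau)}h,\ \frac{8(\tau+h/2-t)}h\Big\}\Big]_+.$$

Outside the windows, put $\gamma_t=0$.

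The parameter has four blocks, $x=(s,y,r,u)$. Let $A$ equal $aI$ on the first block and $a'I$ on the others, and write $\|x\|_A^2=\langle x,Ax\rangle$. Define

$$Q_\nu(x)=\tfrac12\|x\|_A^2-\tfrac18\langle b_\nu,s+y\rangle,$$

$$\kappa_t(\nu)=\big(0,\ 0,\ T^{-3}e_t\otimes b_\nu,\ \gamma_t\,e_{\Omega,\tau(t)}\otimes e_\nu\otimes W(s_t)\big).$$

Here $\tau(t)$ is the start of the window containing $t$, and each family of vectors $e_\bullet$ is orthonormal. The block $s$ supplies motion, $y$ measures time, $r$ records the draws, and $u$ carries the overfitting.

The *ideal trajectory* of a good run is obtained by running the method with $\nabla Q_\nu(x_t)+\kappa_t(\nu)$ in place of $\nabla f_\nu(x_t)$. By (4),

$$v_t=Ax_t-\tfrac18(\pi_t,\pi_t,0,0)+\kappa_t(z_t)+\sum_{i<t}K_{t,i}\big(\kappa_i(z_i)-\kappa_i(z_{i+1})\big).$$

The first block of $x_t$ is therefore the vector $s_t$ of A.2. The second block satisfies $\|y_t\|_1=\frac\eta8\sum_{j<t}\rho^j$. The last two blocks are those of

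$$-\eta\sum_{i<t}\Big[\rho^{t-1-i}\kappa_i(z_i)+c_{t,i}\big(\kappa_i(z_i)-\kappa_i(z_{i+1})\big)\Big],\qquad c_{t,i}=\sum_{j=i+1}^{t-1}\rho^{t-1-j}K_{j,i}.\tag{7}$$

The coefficients are nonnegative, and $\rho^{t-1-i}+c_{t,i}\le t-i$.

By (G3), the normalized $u$-components of distinct summands have inner products at most $e^{-\Lambda^2/4}$ in absolute value. Hence $\|u_t\|^2$ is within a factor two of the sum of their squared norms. This has two consequences.

First, $a'\|u_t\|\lesssim\gamma\sqrt T=o(1)$, and likewise $a'\|r_t\|=o(1)$. Since $\|as_t\|\le1/8$ and $\|a'y_t\|\le1/64$,

$$\|\nabla Q_\nu(x_t)+\kappa_t(\nu)\|\le\tfrac12.\tag{8}$$

Second, by (G2), every window of group $j$ contains at least $h/5$ indices $i$ with $\gamma_i=\gamma^{(j)}$ and $z_i\ne z_{i+1}$. Once that window has ended, Lemma 1 gives $c_{t,i}\ge h/5$ for these indices. Thus, at all times after group $j$,

$$\|u_t\|^2\gtrsim\eta^2(\gamma^{(j)})^2h^2\,T/\Lambda.\tag{9}$$

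### A.4 Consistency with Convexity

**Lemma 3.** *Take two good runs whose sets $\Omega,\Omega'$ both contain $\nu$, and times $t,t'<T$. Let $x=x_t$ and $\kappa=\kappa_t(\nu)$ in the first run, and let $x'=x'_{t'}$ and $\kappa'=\kappa'_{t'}(\nu)$ in the second. Then*

$$\|\kappa-\kappa'\|^2+|\langle\kappa-\kappa',x'\rangle|\le\tfrac18\Delta^2,\qquad\text{where }\Delta=\|x-x'\|_A.$$

*Proof.* Suppose first that $t=t'$ and the draws before $t$ agree. If $t\le T/4$, nothing so far depends on $\Omega$. Otherwise (G1) gives $\Omega=\Omega'$. In both cases $x=x'$ and $\kappa=\kappa'$.

In all other cases we claim that

$$\Delta^2\ge T^{-8},\qquad\Delta^2\gtrsim\eta(t-t')^2/T^2.\tag{10}$$

The second bound follows from the formula for $\|y_t\|_1$, because $y-y'$ has at most $2n$ nonzero entries. It implies the first when $t\ne t'$. If $t=t'$, let $i<t$ be the last index with $z_i\ne z'_i$. By (7), the $i$-th part of $r-r'$ has norm

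$$\eta T^{-3}(\rho^{t-1-i}+c_{t,i})\|b_{z_i}-b_{z'_i}\|\ge\eta T^{-3}.$$

Thus $\Delta^2\ge a'\eta^2T^{-6}\ge T^{-8}$, which proves (10).

It remains to show that each contribution to the left side is $o(\Delta^2)$. Superscripts denote blocks.

*The $r$-block.* It contributes nothing if $t=t'$. Otherwise it contributes $O(T^{-5})$, while $\Delta^2\gtrsim T^{-5/2}$.

*The term $\|\kappa^u-\kappa'^u\|^2$ when $\Omega=\Omega'$.* The amplitudes are $8\gamma/h$-Lipschitz in time and vanish at both ends of every window. The term is therefore at most a constant times

$$\frac{\gamma^2(t-t')^2}{h^2}+\frac{\gamma^2\Lambda^2\|s-s'\|^2}{D^2}.$$

This is $o(\Delta^2)$ by (6) and (10).

*The same term when $\Omega\ne\Omega'$.* It equals $\gamma_t^2+\gamma_{t'}^2$. Since $u\perp u'$, we have $\Delta^2\ge a'(\|u\|^2+\|u'\|^2)$. If $t$ is in the first group, then $\gamma_t^2\le T^{-12}=o(\Delta^2)$. If $t$ is in group $j\ge2$, apply (9) to group $j-1$:

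$$a'\|u\|^2\gtrsim\frac{\eta h^2}{\Lambda}T^{-1/4}\gamma_t^2\gtrsim\frac{T^{1/4}}{\Lambda^5}\gamma_t^2.$$

Hence $\gamma_t^2=o(\Delta^2)$. The same argument applies to $t'$.

*The inner products.* By (G3) and (7), $\langle\kappa'^u,u'\rangle$ is smaller than every power of $1/T$.

The term $\langle\kappa^u,u'\rangle$ vanishes unless $\Omega=\Omega'$ and $t$ lies in the first half of a window $[\tau,\tau+h)$. In that case, by (G3), at most one index $i<t'$ in this window has $\|s-s'_i\|<D/2$. All other indices contribute $o(T^{-8})$ in total. The exceptional index contributes at most $\eta\gamma^2(t'-i)$. There are two cases.

- If $t'<\tau+h$, then (G3) gives $\|s-s'\|\ge D(t'-i)/2$. The contribution is at most $4\gamma^2\Delta^2/(aD^2)=o(\Delta^2)$.
- If $t'\ge\tau+h$, then $t'-t\ge h/2$ and $t'-i\le2(t'-t)$. The contribution is at most $4\eta\gamma^2(t'-t)^2/h$, which is $o(\Delta^2)$ by (6) and (10). ∎

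### A.5 The Losses

Fix $\nu$. Enumerate the pairs $(x_t,\kappa_t(\nu))$, over all $t<T$ and all good runs with $\nu\in\Omega$, as $(x_\alpha,\kappa_\alpha)$. By symmetry and Lemma 2, this finite list is nonempty. Put

$$H_\alpha=Q_\nu(x_\alpha)+\langle\kappa_\alpha,x_\alpha\rangle,\qquad g_\alpha=\nabla Q_\nu(x_\alpha)+\kappa_\alpha.$$

For two indices $\alpha,\alpha'$, let $\Delta=\|x_\alpha-x_{\alpha'}\|_A$. Lemma 3 and $A\preceq I/8$ give

$$\begin{aligned}H_{\alpha'}-H_\alpha-\langle g_\alpha,x_{\alpha'}-x_\alpha\rangle&=\tfrac12\Delta^2+\langle\kappa_{\alpha'}-\kappa_\alpha,x_{\alpha'}\rangle\\&\ge\tfrac14\Delta^2+2\|\kappa_\alpha-\kappa_{\alpha'}\|^2\ \ge\ \|g_\alpha-g_{\alpha'}\|^2.\end{aligned}\tag{11}$$

Following the conjugacy argument of Taylor *et al.* [2017], define

$$\psi(g)=\max_\alpha\big\{\langle g,x_\alpha\rangle-H_\alpha+\|g-g_\alpha\|^2\big\},\qquad H_\nu(x)=\max_{\|g\|\le1/2}\{\langle g,x\rangle-\psi(g)\}.$$

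Since $\psi$ is 2-strongly convex, $H_\nu$ is convex, $\frac12$-smooth and $\frac12$-Lipschitz. For every $g$ we have $\langle g,x_\alpha\rangle-\psi(g)\le H_\alpha$. By (11), equality holds at $g=g_\alpha$, which is feasible by (8). Therefore $\nabla H_\nu(x_\alpha)=g_\alpha$.

Let $P_\nu$ project onto the $u$-coordinates whose label $\Omega$ does not contain $\nu$. The losses are

$$f_\nu(x)=H_\nu(x)+\tfrac12\Big(\sqrt{1+\|P_\nu x\|^2}-1\Big).$$

They are convex, 1-smooth and 1-Lipschitz. On a good run, $P_\nu x_t=0$ for every $\nu\in\Omega$. By induction, the actual trajectory equals the ideal one.

The gradient $\nabla H_\nu(0)$ is linear in $b_\nu$, so it has mean zero. Hence $0$ minimizes both $\mathbb E_\nu H_\nu$ and $F$. A fresh sample lies outside $\Omega$ with probability at least $1/2$, and then $\|P_\nu x_t\|=\|u_t\|$. It follows that

$$F(x_t)-F(0)\ge\tfrac1{10}\min\{1,\|u_t\|^2\}.$$

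For $t\ge3T/4$, inequality (9) with $j=50$ gives

$$\|u_t\|^2\gtrsim\frac{\eta^2}{\epsilon^2\Lambda^6}\Big(\frac hL\Big)^2\gtrsim\frac1{T^2\epsilon^6\Lambda^{16}}.$$

Since $T^2\epsilon^6\ge1$, Lemma 2 completes the proof. ∎

## Appendix B: Proof of Theorem 2

Write $G=\nabla F_S$, $\zeta_k(x)=\nabla f_{z_k}(x)-G(x)$, and $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. Sums over time range over $0,\dots,T-1$. We repeatedly use co-coercivity:

$$\|\nabla f(x)-\nabla f(y)\|^2\le\langle\nabla f(x)-\nabla f(y),x-y\rangle$$

for convex 1-smooth $f$.

The variables $\xi_k=\zeta_k(x_k)-(1-\beta_k)\zeta_k(x_{k-1})$ are martingale differences. The estimator's error is

$$e_t:=v_t-G(x_t)=\sum_{k\le t}K_{t,k}\xi_k=\sum_{j\le t}w_{t,j}\sum_{k=j}^t\xi_k.\tag{12}$$

### B.1 Three Tools

**Lemma 4.** *We have $\ell_tK_{t,k}\le\ell_k$ for $t\ge k$, and*

$$\sum_{t\ge k}K_{t,k}\le\tfrac32\ell_k,\qquad\sum_t|w_{t,k+1}-w_{t,k}|\le3\beta_k,\qquad\sum_{j,t:\ j\le k\le t}w_{t,j}(t-j)\le6\ell_k^2.$$

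*Proof.* The condition on the schedule gives

$$\ell_{t+1}K_{t+1,k}\le(\ell_t-\tfrac23)K_{t,k},\qquad\ell_{t+1}^2K_{t+1,k}\le(\ell_t^2-\tfrac13\ell_t)K_{t,k}.$$

Telescoping proves the first two claims. It also gives $\sum_{t\ge s}K_{t,k}\le\frac32\ell_sK_{s,k}$ and $\sum_{s\ge k}\ell_sK_{s,k}\le3\ell_k^2$. Hence $\sum_{t\ge k}(t-k)K_{t,k}\le\frac92\ell_k^2$.

The third claim follows from $w_{k,k}=\beta_k$ and the identity

$$w_{t,k+1}-w_{t,k}=\beta_k\beta_{k+1}(1+\ell_k-\ell_{k+1})K_{t,k+1}\qquad(t>k).\tag{13}$$

Finally, $m_k=\sum_jw_{k,j}(k-j+1)$ satisfies $m_k=(1-\beta_k)m_{k-1}+1$, so $m_k\le\ell_k$. Since $w_{t,j}=K_{t,k}w_{k,j}$, the last sum is at most $\sum_{t\ge k}K_{t,k}(t-k+m_k)\le6\ell_k^2$. ∎

**Lemma 5.** *Suppose $d_{t+1}=d_t-\eta(H_t+b_t+E_t)$, where $\|H_t\|^2\le\langle H_t,d_t\rangle$, $\|b_t\|_2\le b$ and $\eta\le1/3$. Then*

$$\max_{t\le T}\|d_t\|_2^2+\eta\sum_t\mathbb E\langle H_t,d_t\rangle\lesssim\|d_0\|_2^2+\eta^2T^2b^2+\eta^2\sum_t\|E_t\|_2^2+\eta\sum_t|\mathbb E\langle E_t,d_t\rangle|.$$

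*Proof.* Expanding the square gives

$$\|d_{t+1}\|^2\le\|d_t\|^2-\eta\langle H_t,d_t\rangle-2\eta\langle b_t+E_t,d_t\rangle+3\eta^2(\|b_t\|^2+\|E_t\|^2).$$

Take expectations, sum, and use $2\eta Tb\max_t\|d_t\|_2\le\frac14\max_t\|d_t\|_2^2+4\eta^2T^2b^2$. ∎

**Restarted trajectories.** Comparison with an auxiliary sequence is also used by Jiang *et al.* [2026]. Here we start a separate one at every time $j$. Given replacement noises $\hat\xi_k$, put $\hat x^j_j=x_j$ and

$$\hat x^j_{s+1}=\hat x^j_s-\eta\Big(G(\hat x^j_s)+\sum_{k<j}K_{s,k}\xi_k+\sum_{k=j}^sK_{s,k}\hat\xi_k\Big).$$

The map $x\mapsto x-\eta G(x)$ is nonexpansive. If the $\xi_k-\hat\xi_k$ are martingale differences, it follows that

$$\|x_t-\hat x^j_t\|_2\le\eta(t-j)\Big(\sum_{k=j}^t\|\xi_k-\hat\xi_k\|_2^2\Big)^{1/2}.\tag{14}$$

### B.2 Optimization Error

Let $\Delta_k=\nabla f_{z_k}(x_k)-\nabla f_{z_k}(x_{k-1})$ and $B_t=\mathbb E\langle G(x_t)-G(x^*),x_t-x^*\rangle$. Define the finite quantities

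$$M_0=1+\eta^2T+\frac{\eta^2T^2}n,\qquad M=M_0+\max_{t\le T}\|x_t-x^*\|_2^2+\eta\sum_tB_t,$$

$$Z=\sum_k\ell_k^2\|\xi_k\|_2^2,\qquad V=\sum_k\ell_k^2(1-\beta_k)\|\Delta_k\|_2^2,\qquad\Gamma=\sum_k\ell_k\|G(x_k)\|_2^2.$$

We derive four inequalities among them.

*First,* take $\hat\xi_k=0$. Then $\hat x_t^j$ depends only on $S$ and the indices before $j$, so it is uncorrelated with $\xi_j,\dots,\xi_t$. By (12), (14) and Lemma 4,

$$\sum_t|\mathbb E\langle e_t,x_t-x^*\rangle|\le\eta\sum_t\sum_{j\le t}w_{t,j}(t-j)\sum_{k=j}^t\|\xi_k\|_2^2\le6\eta Z.$$

Lemma 4 also gives $\sum_t\ell_t\|e_t\|_2^2\le\frac32Z$. Apply Lemma 5 with $d_t=x_t-x^*$, $H_t=G(x_t)-G(x^*)$ and $b_t=G(x^*)$. Since $\|G(x^*)\|_2\le n^{-1/2}$,

$$M\lesssim M_0+\eta^2Z.\tag{15}$$

*Second,* $\xi_k$ equals $\beta_k\zeta_k(x_k)$ plus $1-\beta_k$ times the conditionally centered version of $\Delta_k$. Hence

$$Z\le2T+2V.\tag{16}$$

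*Third,* we adapt the energy argument for SARAH [Nguyen *et al.*, 2017]. Co-coercivity gives

$$\|v_{k-1}+\Delta_k\|^2\le\|v_{k-1}\|^2-(2/\eta-1)\|\Delta_k\|^2.$$

Write $v_k=(1-\beta_k)(v_{k-1}+\Delta_k)+\beta_kG(x_k)+\beta_k\zeta_k(x_k)$. The last term is correlated only with $\Delta_k$. Convexity of the squared norm and Young's inequality give, for $\eta\le1/2$,

$$\|v_k\|_2^2\le(1-\beta_k)\Big(\|v_{k-1}\|_2^2-\frac{\|\Delta_k\|_2^2}\eta\Big)+\beta_k\|G(x_k)\|_2^2+2\beta_k^2.$$

Multiply by $\ell_k^2$, use $\ell_k^2(1-\beta_k)\le\ell_{k-1}^2$, and sum. This yields

$$V\lesssim\eta(T+\Gamma).\tag{17}$$

*Fourth,* smoothness gives

$$\tfrac\eta2\|G(x_t)\|^2\le F_S(x_t)-F_S(x_{t+1})+\tfrac\eta2\|e_t\|^2.$$

Multiply by $\ell_t$ and sum by parts, with $\ell_{-1}=0$. The function values contribute $\sum_t(\ell_t-\ell_{t-1})\mathbb E[F_S(x_t)-F_S(x_T)]$. By convexity, each expectation is at most $B_t+2\sqrt{M/n}$. The coefficients lie in $[0,1]$, so the sum is at most $3M/\eta$. Thus

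$$\Gamma\lesssim Z+M/\eta^2.\tag{18}$$

For small $\eta$, (16)–(18) give $Z\lesssim T+M/\eta$. Then (15) gives $M\lesssim M_0+\eta M$. Absorbing the last term, we conclude that

$$M\lesssim M_0,\qquad V\lesssim M_0/\eta.\tag{19}$$

The optimization error is at most $\frac1T\sum_tB_t+\sqrt{M/n}\lesssim M_0/(\eta T)$, as claimed.

### B.3 Stability

Replace $\nu_1$ by an independent copy and keep the same indices. Primes denote the resulting run. Put

$$d_t=x_t-x_t',\qquad H_t=\frac1n\sum_{i\ge2}\big(\nabla f_{\nu_i}(x_t)-\nabla f_{\nu_i}(x'_t)\big),\qquad P_t^2=\mathbb E\langle H_t,d_t\rangle+\frac4n.$$

Lemma 5 applies with $b=2/n$ and $E_t=e_t-e'_t$. The main task is to bound $\mathbb E\langle E_t,d_t\rangle$.

Freeze the noise at $x^*$ by taking $\hat\xi_k=\beta_k\zeta_k(x^*)$, and do the same in the primed run. Let $\hat d^j_t$ be the difference of the two restarted trajectories. Define

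$$q_k=\beta_k^2(B_k+1/n)+(1-\beta_k)\|\Delta_k\|_2^2.$$

Co-coercivity gives $\|\xi_k-\hat\xi_k\|_2^2\lesssim q_k$. The same holds for the primed run, which has the same law. Also $\|\hat\xi_k-\hat\xi_k'\|_2^2\le4\beta_k^2/n$, so $\|\xi_k-\xi'_k\|_2^2\lesssim q_k$. By (19),

$$\sum_k\ell_k^2q_k\lesssim M_0/\eta+T/n.\tag{20}$$

Put $N_{j,t}=\sum_{k=j}^t(\xi_k-\xi'_k)$, so that $E_t=\sum_jw_{t,j}N_{j,t}$. By (14) and Lemma 4,

$$\sum_{t,j}w_{t,j}|\mathbb E\langle N_{j,t},d_t-\hat d^j_t\rangle|\lesssim\eta\sum_k\ell_k^2q_k,\qquad\sum_t\|E_t\|_2^2\lesssim\sum_k\ell_k^2q_k.\tag{21}$$

We bound the correlation with $\hat d^j_t$ by an exchangeable-pair argument. An index $i_k$ with $k\ge j$ enters a restarted trajectory only through the additive terms $w_{s,k}\zeta_k(x^*)$. Nonexpansiveness and Lemma 4 therefore give two facts:

- resampling $i_k$ changes $\hat d_t^j$ by at most $6\eta$;
- swapping $i_k$ and $i_{k+1}$ changes $\hat d_t^j$ by at most $12\eta\beta_k$.

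For $p\in\{k-1,k\}$, let $\phi_{k,p}=\zeta_k(x_p)-\zeta'_k(x'_p)$. This has mean zero over $i_k$, and co-coercivity gives $\|\phi_{k,p}\|_2\le P_p$. Rearranging the sum,

$$N_{j,t}=\phi_{t,t}-\phi_{j,j-1}+\sum_{k=j}^t\beta_k\phi_{k,k-1}+\sum_{k=j}^{t-1}(\phi_{k,k}-\phi_{k+1,k}).$$

The first term is uncorrelated with $\hat d^j_t$, which does not depend on $i_t$. Resampling $i_k$ shows that

$$|\mathbb E\langle\phi_{k,k-1},\hat d^j_t\rangle|\le6\eta P_{k-1}.$$

The iterates $x_k,x'_k$ do not depend on $i_k$ or $i_{k+1}$. Hence $\phi_{k,k}-\phi_{k+1,k}$ changes sign when these two indices are swapped. The swap preserves the joint law, so

$$|\mathbb E\langle\phi_{k,k}-\phi_{k+1,k},\hat d^j_t\rangle|\le\tfrac12\cdot2P_k\cdot12\eta\beta_k.$$

By Lemma 4, $\sum_tw_{t,j}\le\frac32$ and $\beta_k\sum_{t\ge k}\sum_{j\le k}w_{t,j}\le\frac32$. Summing the preceding estimates, with $P_{-1}=P_0$, gives

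$$\sum_{t,j}w_{t,j}|\mathbb E\langle N_{j,t},\hat d^j_t\rangle|\lesssim\eta\sum_kP_k.\tag{22}$$

Insert (20)–(22) into Lemma 5. For any constant $C$,

$$C\eta^2\sum_kP_k\le\frac\eta2\sum_k\mathbb E\langle H_k,d_k\rangle+\frac{2\eta T}n+\frac{C^2}2\eta^3T.$$

The first term is absorbed by the left side of Lemma 5. Since $\eta T\le n$ and $\eta^3T\le\eta M_0$, we obtain

$$\max_t\|x_t-x'_t\|_2^2\lesssim\eta T/n+\eta M_0.\tag{23}$$

### B.4 Excess Risk

We apply the self-bounding argument of Lei and Ying [2020] to the nonnegative, 1-smooth functions

$$\tilde f_\nu(x)=f_\nu(x)-f_\nu(x^*)-\langle\nabla f_\nu(x^*),x-x^*\rangle.$$

Their mean is $F(x)-F(x^*)$. Since $\|\nabla\tilde f_\nu\|^2\le2\tilde f_\nu$, they satisfy $\tilde f_\nu(x')\le2\tilde f_\nu(x)+\|x-x'\|^2$.

The iterate $x'_t$ is independent of $\nu_1$ and has the law of $x_t$. By symmetry and convexity, $\mathbb E\tilde f_{\nu_1}(x_t)\le B_t$. Therefore

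$$\mathbb EF(x_t)-F(x^*)=\mathbb E\tilde f_{\nu_1}(x_t')\le2B_t+\|x_t-x_t'\|_2^2.$$

Average over $t$ and use (19) and (23). This gives $\mathcal R_T\lesssim M_0\big(\frac1{\eta T}+\eta\big)$, which is the stated bound. ∎

## Appendix C: Proof of Theorem 3

The lower bound follows from Theorem 1, since excess risk is nonnegative.

For the upper bound, run STORM with $\beta_t=(1+t/2)^{-2/3}$ and $\eta=8/(\epsilon^2T)$. Theorem 2 applies. Since $\epsilon^4T\le1$ and $T/n\le\log^2n$, it gives

$$\mathcal R_T\lesssim T^{-2}\epsilon^{-6}\log^2n.$$

It remains to check that this method is $\epsilon$-fast. By (13), the weights are non-decreasing in $k\le t$. Hence $\sigma_t^2\le\beta_t\le4T^{-2/3}\le\epsilon^2$ for $t\ge T/4$.

For the first condition we use the standard potential argument [Cutkosky and Orabona, 2019; Jiang *et al.*, 2026]. With fresh samples and $e_t=v_t-\nabla F(x_t)$,

$$\mathbb EF(x_{t+1})\le\mathbb EF(x_t)-\tfrac\eta2\|\nabla F(x_t)\|_2^2-\tfrac\eta4\|v_t\|_2^2+\tfrac\eta2\|e_t\|_2^2,$$

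$$\ell_{t+1}\|e_{t+1}\|_2^2\le(\ell_t-\tfrac23)\|e_t\|_2^2+2\beta_{t+1}+2\eta^2\ell_{t+1}\|v_t\|_2^2.$$

The assumption $\epsilon\ge7T^{-1/3}$ ensures $8\eta^2\ell_T\le1$. Thus $\Psi_t=\mathbb EF(x_t)-\inf F+\eta\ell_t\|e_t\|_2^2$ satisfies $\Psi_0\le2$ and

$$\Psi_{t+1}\le\Psi_t-\tfrac\eta2\|\nabla F(x_t)\|_2^2+2\eta\beta_{t+1}.$$

Summing over $t$,

$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(x_t)\|^2\le\frac4{\eta T}+20T^{-2/3}\le\epsilon^2.\qquad∎$$
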